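# Ordering-Flexible Target Convoying Using Long-Term Task Execution: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhou, Wei, Wang and Lv claim that their long-term task execution (LTTE) algorithm achieves ordering-flexible convoying of a moving target. We show that this theorem is false as stated. Its Lipschitz assumption, taken literally, holds only in dimension one, where the conclusion fails. If the assumption is imposed only along the trajectory, the conclusion fails in every dimension. We then give a short proof of a weaker theorem for the same controller. Along every collision-free solution, the distance from the target to the robots' convex hull tends to zero, and the team's asymptotic diameter is at most $(N-1)r$, for $N$ robots with collision radius $r$. Solutions from collision-free starts remain so if the robots share one velocity estimate. Finally, a modified controller meets all the original objectives from almost every collision-free start, provided the dimension is at least two and the sensing radius exceeds $(N-1)r$. The positive results assume exponentially convergent velocity estimates and a target velocity bounded away from the input limit.

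*Key words:* target convoying, long-term task execution, control barrier functions, deadlock

## 1 Introduction

In escort and protection missions, a team of robots must gather around a moving target and travel with it without colliding. One approach assigns each robot a place around the target in advance [2]. The *ordering-flexible* approach lets the arrangement emerge from attraction to the target and repulsion between robots. It has been developed for static targets [3], constant-velocity targets [4], and targets of varying velocity [5].

Hu et al. [1] encode attraction and repulsion as constraints of a quadratic program, following the constraint-driven design of [6] and the barrier certificates of [7]. Their Theorem 3.1 asserts, among other things, that the robots' centroid converges to the target. However, such programs can have stable undesired equilibria [8]. Closest to our counterexamples is the work of Grover, Liu and Sycara [9], who describe deadlock as a force balance and discuss triangles, polygons and chains of touching robots. Touching triangles also appear in [1], where they are regarded as harmless.

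They are not harmless: such a triangle is an equilibrium wherever the target lies inside it. **The main theorem of [1] is therefore false, and we cannot give a simpler proof of it at full strength.** We offer three results instead.

1. We refute the theorem for every admissible choice of gains and radii (Theorem 4.1).
2. For the unchanged controller, we prove convex-hull convergence and a sharp diameter bound along collision-free solutions (Theorem 3.1). The proof uses one variational inequality and one separating hyperplane.
3. We recover all the original objectives with a modified program, for almost every collision-free start, in dimension at least two and with sensing radius above $(N-1)r$ (Theorem 3.2).

Results 2 and 3 use Assumption 3 below, on the target and the estimators. No lemma of [1] is used. Section 2 fixes the model, Section 3 states the positive results, Section 4 gives the counterexamples, and Section 5 concludes. Deferred proofs are in Section 6.

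We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{co}$ for the convex hull, and $s_+=\max\{s,0\}$. The letter $C$ denotes a positive constant that may change from line to line.

## 2 Problem Formulation

### 2.1 Long-Term Task Execution

Fix gains $l,\eta_1>0$. For a vector $g\in\mathbb R^n$ and a closed convex set $K\subset\mathbb R^n$, the LTTE program is

$$
\min_{w\in K,\ \delta\ge0}\ \|w\|^2+l\delta^2\qquad\text{s.t.}\quad \frac{g^{\mathsf T}w}{\|g\|}+\eta_1\|g\|\le\delta. \tag{1}
$$

For $g=0$ we take $w=0$. Put $a=l\eta_1/(1+l)$ and $b=l\eta_1$.

### 2.2 Ordering-Flexible Target Convoying

There are $N\ge3$ robots $\dot x_i=u_i$ in $\mathbb R^n$, with $\|u_i\|_\infty\le\zeta$, and a target $\dot x_d=v_d$. The collision and sensing radii satisfy $0<r<R$. Write

$$
y_i=x_i-x_d,\qquad x_{i,j}=x_i-x_j,\qquad e_{i,j}=\frac{x_{i,j}}{\|x_{i,j}\|},\qquad h_{i,j}=\|x_{i,j}\|-r,
$$

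and $\mathcal N_i=\{j\ne i:\|x_{i,j}\|\le R\}$. A configuration $y=(y_1,\dots,y_N)$ is *safe* if all $h_{i,j}\ge0$. Robots $i,j$ *touch* if $h_{i,j}=0$.

**Definition 2.1** ([1, Definition 2.2]). Ordering-flexible target convoying consists of three objectives.

1. $\frac1N\sum_i y_i(t)\to0$.
2. Consecutive robots $i,j$ of a cyclic ordering satisfy (a) $\dot x_{i,j}(t)\to0$ and (b) $r\le\lim_{t\to\infty}\|x_{i,j}(t)\|<R$.
3. $\|x_{i,j}(t)\|\ge r$ and $y_i(t)\ne0$ for all $i\ne j$ and $t>0$.

The rule that selects the ordering is left open in [1]. Our results hold for every rule.

### 2.3 Encoding Long-Term Target Convoying

Robot $i$ has an estimate $\hat v_i$ of $v_d$. With $w_i=u_i-\hat v_i$ and $\varepsilon_i=\hat v_i-v_d$,

$$
\dot y_i=w_i+\varepsilon_i. \tag{2}
$$

The estimates are *exact* if $\varepsilon\equiv0$. Fix $\eta_2>0$, put $c=2\zeta/\eta_2$, and let $K_i$ be the set of $w$ satisfying

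$$
e_{i,j}^{\mathsf T}w\ge-c\,h_{i,j}\quad(j\in\mathcal N_i), \tag{3}
$$

$$
\|w+\hat v_i\|_\infty\le\zeta. \tag{4}
$$

The *LTTE controller* [1, Eq. (15)] takes $w_i$ to be the minimizer of (1) with $g=y_i$ and $K=K_i$. A *solution* is a locally absolutely continuous curve on $[0,\infty)$ satisfying (2) almost everywhere.

We keep the numbering of the assumptions in [1]. Assumptions 1 and 2 say that the task functions measure distance to the task sets and that commanded velocities are tracked. Both hold automatically in this model.

**Assumption 3.** The signals $v_d,\hat v_i$ are given functions of time with $\sup_t\|v_d\|_\infty<\zeta$, $\|\hat v_i\|_\infty<\zeta$, and $\|\varepsilon(t)\|\le Me^{-\lambda t}$ for some $M,\lambda>0$.

We read the bound $\|v_d\|_\infty<\zeta$ of [1] uniformly in time, since otherwise the target may be impossible to catch. Hence there is $m>0$ such that

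$$
\|\hat v_i(t)\|_\infty\le\zeta-m\quad\text{for all large }t. \tag{5}
$$

**Assumption 4.** $R\ge r+\eta_2$.

**Assumption 5.** The configuration $y(0)$ is safe, and all $y_i(0)\ne0$.

**Assumption 6.** Each $w_i$ is a locally Lipschitz function of $(y,\hat v_i)$ on the safe set.

Optimization-based controllers need not be this regular [10]. In fact, Assumption 6 never holds for $n\ge2$ (Remark 4.1). We therefore also use the following version, which is weaker for safe solutions.

**Assumption 6′.** The Lipschitz property in Assumption 6 holds near each safe point in the closure of the trajectory $(y(t),\hat v_i(t))$.

**Problem 1.** Theorem 3.1 of [1] claims Objectives 1–3 under Assumptions 1–6. Determine what the LTTE controller does guarantee, and how it can be modified to meet these objectives.

## 3 Main Results

The analysis rests on one observation: the slack variable only selects a gain between $a$ and $b$.

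**Lemma 3.1.** *If $0\in K$, the minimizer $w$ of (1) satisfies, for some $k\in[a,b]$,*

$$
(w+kg)^{\mathsf T}(z-w)\ge0\quad\text{for all }z\in K. \tag{6}
$$

*In particular,*

$$
\|w\|^2\le-b\,g^{\mathsf T}w,\qquad \|w\|\le b\|g\|. \tag{7}
$$

*If $-ag\in K$, then $w=-ag$.*

*Proof.* Assume $g\ne0$. The best slack for a given $w$ is $\delta=(g^{\mathsf T}w/\|g\|+\eta_1\|g\|)_+$. The cost is then a strongly convex $C^1$ function of $w$ with gradient $2(w+kg)$, where $k=l\delta/\|g\|$. This gradient vanishes at $w=-ag$, and (6) is the first-order optimality condition.

Taking $z=0$ gives $\|w\|^2\le-kg^{\mathsf T}w$, so $\|w\|\le k\|g\|$. Thus $k/l\ge\eta_1-k$, that is, $k\ge a$. It follows that $g^{\mathsf T}w\le0$, which gives $k\le b$ and (7). ∎

The next three lemmas concern the LTTE controller under Assumptions 3 and 5. Note that $0\in K_i$ at every safe configuration.

**Lemma 3.2.** *If all the estimates $\hat v_i$ coincide, every solution stays safe. If they are exact, then also $y_i(t)\ne0$ for all $i,t$.*

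*Proof.* See Appendix A. ∎

**Lemma 3.3.** *Every safe solution satisfies*

$$
\operatorname{dist}\big(x_d,\operatorname{co}\{x_1,\dots,x_N\}\big)\to0,\qquad \limsup_{t\to\infty}\|x_{i,j}\|\le(N-1)r\quad(i\ne j). \tag{8}
$$

*Proof.* See Appendix B. ∎

**Lemma 3.4.** *Every safe solution for which Assumption 6′ holds satisfies $u_i-v_d\to0$ for all $i$.*

*Proof.* See Appendix C. ∎

**Theorem 3.1** (Corrected theorem). *Under Assumptions 3 and 5, every safe solution of the LTTE controller satisfies (8). Under Assumption 6′ it also meets Objective 2(a). All solutions are safe if the estimates coincide, and all meet Objective 3 if the estimates are exact.*

*Proof.* Combine Lemmas 3.2–3.4. ∎

**Remark 3.1.** The first limit in (8) is the usual fencing criterion [3, 5] and replaces Objective 1. When $R>(N-1)r$, the second gives Objective 2(b) for every ordering, with lower and upper limits in place of the limit. The theorem does not assert that solutions exist or that the distances converge.

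To center the target, we make the repulsions equal and opposite. We use a potential of the kind found in [3–5] and put its gradient into the constraint, as in [6]. Fix $\rho\in(r,R]$. On the set $\Omega$ where all $h_{i,j}>0$, define

$$
V(y)=\frac12\sum_i\|y_i\|^2+\sum_{i<j}\psi(\|x_{i,j}\|),\qquad \psi(s)=\frac{(\rho-s)_+^2}{s-r},
$$

$$
g_i=\nabla_{y_i}V=y_i+\sum_{j\in\mathcal N_i}\psi'(\|x_{i,j}\|)\,e_{i,j}. \tag{9}
$$

The *modified controller* solves (1) with $g=g_i$ and with $K$ given by (4) alone. It uses the same measurements and input bound as the original.

**Theorem 3.2** (Modified controller). *Under Assumption 3, each $y(0)\in\Omega$ gives a unique solution. It stays in $\Omega$, converges, and meets Objectives 1 and 2(a). Moreover:*

1. *If $(N-1)\rho\le R$, Objective 2(b) holds for every ordering.*
2. *If $n\ge2$, Objective 3 holds for almost every $y(0)\in\Omega$.*

*Proof.* See Appendix D. ∎

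**Remark 3.2.** A value of $\rho$ as in item 1 exists exactly when $R>(N-1)r$. The exceptional set in item 2 cannot be removed. For example, take a static target, exact estimates, and all robots on one coordinate half-axis issuing from the target. They stay on that axis, so Objective 1 forces one of them through the target.

## 4 Algorithm Verification

We now test the original claim on explicit configurations.

**Theorem 4.1** (Counterexamples). *Fix any parameters satisfying Assumption 4 and any constant $v_d$ with $\|v_d\|_\infty<\zeta$. The LTTE controller has the following failures.*

1. *For $n=1$ and every $N\ge3$, Objective 1 can fail with exact estimates. A robot can hit the target with a common inexact estimate.*
2. *For $n\ge2$, $N=n+1$ and exact estimates, Objective 1 fails on a nonempty open set of starts.*
3. *For $n=2$, all sufficiently large $N$ and exact estimates, Objective 2(b) fails for every ordering on a nonempty open set of starts.*
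4. *For $n\ge2$ and $N=n+1$, robots can collide when their estimates differ.*

*Assumptions 1–6 hold in item 1. Assumptions 1–5 and 6′ hold in items 2–4.*

### 4.1 Blocked Robots

**Lemma 4.1.** *At a safe configuration, $w_i=0$ whenever $y_i$ is a nonnegative combination of the vectors $e_{i,j}$ with $j$ touching $i$.*

*Proof.* Constraint (3) gives $y_i^{\mathsf T}w_i\ge0$. Now apply (7). ∎

Call a safe configuration $y^*$ *locked* if each robot $i$ touches exactly $n$ others, the corresponding $e_{i,j}$ form a basis, and $y_i^*$ has strictly positive coordinates in that basis.

**Lemma 4.2.** *Let $y^*$ be locked, and let the bound in (5) hold for all $t$. Near $y^*$, the optimal $w$ is a smooth function of $y$ alone, and the pairs touching at $y^*$ satisfy*

$$
\dot h_{i,j}=-2c\,h_{i,j}+e_{i,j}^{\mathsf T}(\varepsilon_i-\varepsilon_j). \tag{10}
$$

*If $\Delta=\|y(0)-y^*\|+\int_0^\infty\|\varepsilon\|\,dt$ is small, then $\|y(t)-y^*\|\le C\Delta$ for all $t$.*

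*Proof.* Define $w_i$ by the $n$ equations $e_{i,j}^{\mathsf T}w_i=-ch_{i,j}$, where $j$ touches $i$ at $y^*$. This vector is smooth in $y$ and vanishes at $y^*$, so all other constraints are slack nearby. The gradient of the cost at $w_i$ is close to $2by_i^*$, and is therefore a positive combination of these $e_{i,j}$. Hence $w_i$ is optimal.

Adding the equations for $(i,j)$ and $(j,i)$ gives (10). While $y$ stays in this neighborhood, (10) yields $\int|h_{i,j}|\,dt\le C\Delta$ for these pairs. Hence $\int\|\dot y\|\,dt\le C\Delta$, and for small $\Delta$ the solution never leaves. ∎

### 4.2 1D Counterexamples

*Proof of Theorem 4.1, item 1.* We first verify Assumption 6. For $j\notin\mathcal N_i$ we have $ch_{i,j}\ge2\zeta$, so when $n=1$ the inequality in (3) follows from (4). We may thus impose it for all $j\ne i$. Then $K_i$ is an interval with locally Lipschitz endpoints. By convexity $w_i$ is the point of $K_i$ nearest to $-ay_i$, so it is locally Lipschitz.

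Take exact estimates and the queue

$$
y_i=(i-\tfrac32)\,r,\qquad i=1,\dots,N.
$$

Here $y_1=\frac12x_{1,2}$, and $y_i=(i-\frac32)x_{i,i-1}$ for $i\ge2$. By Lemma 4.1, the queue is stationary relative to the target. Its centroid is $(N-2)r/2\ne0$.

For the second claim, take a small $\sigma>0$, the common error $\varepsilon_i=-\sigma e^{-at}$, and $y_1(0)=\sigma$. Place the other robots far away. On $[0,1]$, Lemma 3.1 gives $w_1=-ay_1$. Hence $y_1(t)=\sigma(1-t)e^{-at}$, which vanishes at $t=1$. ∎

The queue is also stationary on a line in $\mathbb R^n$. Thus the bound $(N-1)r$ in (8) is attained, and for $n\ge2$ the hull may have empty interior.

### 4.3 2D and Higher-Dimensional Counterexamples

*Proof of Theorem 4.1, item 2.* Place the robots at the vertices of a regular simplex of side $r$. Place the target at an interior point $x_d=\sum_j\beta_jx_j$ other than the centroid, where $\beta_j>0$ and $\sum_j\beta_j=1$. Then

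$$
y_i=\sum_{j\ne i}r\beta_j\,e_{i,j}, \tag{11}
$$

so this configuration $y^*$ is locked. By Lemma 4.2, the centroid stays away from the target for all nearby starts, and Assumption 6′ holds. The nearby starts in $\Omega$ form an open set, which contains $(1+\sigma)y^*$ for small $\sigma>0$.

*Item 3.* Take an equilateral triangle and a regular $(N-3)$-gon, both of side $r$ and centered at the target, with

$$
\frac{r}{2\sin(\pi/(N-3))}-\frac r{\sqrt3}>R.
$$

Each robot touches exactly its two polygon neighbors, and the target lies strictly inside the angle they form. The configuration is therefore locked. For all nearby starts in $\Omega$, robots of different polygons remain more than $R$ apart. Every cyclic ordering has a consecutive pair with one robot from each polygon.

*Item 4.* Start at the simplex of item 2. Take $\varepsilon_1=-\sigma e^{-t}e_{1,2}(0)$ with $\sigma>0$ small, and let the other errors vanish. Lemma 4.2 gives Assumption 6′. By (10), $h_{1,2}(0)=0$ and $\dot h_{1,2}(0)=-\sigma<0$. ∎

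For the values $r=1.5$ and $R=4$ used in [1], item 3 applies with $N=24$. An instance of item 2 is

$$
y_1=\left(-\tfrac14,-\tfrac14\right),\qquad y_2=\left(\tfrac54,-\tfrac14\right),\qquad y_3=\left(\tfrac12,\tfrac{3\sqrt3-1}4\right).
$$

Its centroid error equals $(\frac12,\frac{\sqrt3-1}4)$ for all time.

**Remark 4.1.** For $n\ge2$, Assumption 6 is never satisfied on the whole safe set. Take orthonormal vectors $p,q$, a small $\sigma>0$, and

$$
y_1=\sigma p,\qquad y_2,y_3=y_1+r(\pm q\cos\vartheta-p\sin\vartheta),
$$

with the other robots far away. For small $\vartheta>0$, Lemma 4.1 gives $w_1=0$. For $\vartheta=0$, Lemma 3.1 gives $w_1=-a\sigma p$. So $w_1$ is discontinuous, and the literal claim of [1] is vacuous in these dimensions.

**Remark 4.2.** The error in [1] enters in its Appendix A. The collision slacks are fixed at zero there, yet the Lagrangian is made stationary with respect to them, and all task constraints are treated as active. This produces equal and opposite repulsions, which are later cancelled in pairs. The true multipliers have no such symmetry. In (11), robot $i$'s multiplier for $j$ is proportional to $\beta_j$, while robot $j$'s multiplier for $i$ is proportional to $\beta_i$.

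## 5 Conclusion

The LTTE controller need not center the target or produce the claimed spacing, and unequal velocity estimates can cause collisions. Under Assumption 3, its safe solutions do bring the convex hull arbitrarily close to the target. A symmetric potential restores all the original objectives for almost every safe start when $n\ge2$ and $R>(N-1)r$. We leave open how far this last inequality can be relaxed.

## 6 Appendix

### 6.1 Appendix A

*Proof of Lemma 3.2.* As in [7], we add the constraints of the two robots. If their estimates agree and $h_{i,j}<0$, then

$$
\dot h_{i,j}=e_{i,j}^{\mathsf T}w_i+e_{j,i}^{\mathsf T}w_j\ge-2c\,h_{i,j}>0.
$$

So $h_{i,j}$ cannot become negative. With exact estimates, (7) gives $\|\dot y_i\|\le b\|y_i\|$. Hence $\|y_i(t)\|\ge e^{-bt}\|y_i(0)\|>0$. ∎

### 6.2 Appendix B

*Proof of Lemma 3.3.* By (2) and (7),

$$
\frac{d}{dt}\,\frac12\|y_i\|^2\le-\frac1b\|w_i\|^2+\|y_i\|\,\|\varepsilon_i\|.
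$$

Since $\varepsilon$ is integrable, $y$ is bounded and $\int_0^\infty\|w\|^2dt<\infty$. Thus every sequence $t_\nu\to\infty$ admits times $t'_\nu$ with $t'_\nu-t_\nu\to0$ and $w(t'_\nu)\to0$. As $\dot y$ is bounded, these times satisfy

$$
w(t'_\nu)\to0,\qquad y(t'_\nu)-y(t_\nu)\to0. \tag{12}
$$

Let $y^*=\lim y(t_\nu)$ be a limit point. Let $S$ be a connected component of the graph of touching robots at $y^*$. We claim that

$$
0\in\operatorname{co}\{y_j^*:j\in S\}. \tag{13}
$$

We examine an extreme robot, a device familiar from consensus theory [11]. If (13) fails, there are a unit vector $p$ and $d>0$ with $p^{\mathsf T}y_j(t'_\nu)\ge d$ for all $j\in S$ and large $\nu$. At time $t'_\nu$, choose $i\in S$ minimizing $p^{\mathsf T}y_i$.

Then $z=w_i-\tau p$ lies in $K_i$ for small $\tau>0$. Indeed, the constraints with $j\in S$ are preserved because $e_{i,j}^{\mathsf T}p\le0$. The others are slack for large $\nu$, by (5), (12) and the fact that $h_{i,j}(y^*)>0$ for $j\notin S$. Now (6) gives

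$$
\|w_i\|\ge-p^{\mathsf T}w_i\ge k\,p^{\mathsf T}y_i\ge ad,
$$

contradicting (12). This proves (13).

In a component $S$, the robots are within $(|S|-1)r$ of one another. By (13), they are also within that distance of the target. Robots in different components are therefore at most $(N-2)r$ apart. So every limit point has diameter at most $(N-1)r$ and contains the target in its hull. Since $y$ is bounded, (8) follows. ∎

### 6.3 Appendix C

*Proof of Lemma 3.4.* Write $w_i=W_i(y,\hat v_i)$. Given $t_\nu\to\infty$, pass to a subsequence along which $(y,\hat v_i)\to(y^*,v^*)$, and take $t'_\nu$ as in (12).

For large $\nu$ we have $\|w_i(t'_\nu)\|<m$, so (4) is slack. By convexity, $w_i(t'_\nu)$ is optimal for the program without (4), which does not involve the estimate. It also satisfies (4) with $v^*$ in place of $\hat v_i$. Hence $w_i(t'_\nu)=W_i(y(t'_\nu),v^*)$. Continuity of $W_i$ at $(y^*,v^*)$ now gives

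$$
\lim w_i(t_\nu)=W_i(y^*,v^*)=\lim w_i(t'_\nu)=0.
$$

Thus $w_i\to0$, and $u_i-v_d=w_i+\varepsilon_i\to0$. ∎

### 6.4 Appendix D

*Proof of Theorem 3.2.*

**Well-posedness.** Let $w,w'$ solve (1) for nonzero $g,g'$ and the same $K\ni0$. Put $\bar g=g/\|g\|$ and $F(w,g)=(\bar g^{\mathsf T}w+\eta_1\|g\|)_+\bar g$, so that $kg=lF(w,g)$. Add the two inequalities (6) and use that $F$ is monotone in $w$. This gives

$$
\begin{aligned}
\|w-w'\|&\le l\,\|F(w,g)-F(w,g')\|\\
&\le l(\eta_1\|g\|+\|w\|)\|\bar g-\bar g'\|+l\eta_1\|g-g'\|\\
&\le l(3\eta_1+2b)\|g-g'\|.
\end{aligned}
$$

Here we used (7) and $\|g\|\,\|\bar g-\bar g'\|\le2\|g-g'\|$. If $g$ or $g'$ vanishes, (7) gives a Lipschitz bound directly. The closed-loop field is thus bounded and locally Lipschitz on $\Omega$, uniformly in $t$. Solutions exist locally and are unique.

**Safety.** The point $z=-\varepsilon_i$, which corresponds to $u_i=v_d$, satisfies (4). With this choice, (6) reads

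$$
k_i\,g_i^{\mathsf T}\dot y_i\le-w_i^{\mathsf T}\dot y_i\le\tfrac12\big(\|\varepsilon_i\|^2-\|\dot y_i\|^2\big).
$$

Put $\xi=Me^{-\lambda t}$ and $E=V+\xi^2/(2a\lambda)$. Dividing by $k_i\in[a,b]$ and summing gives

$$
\dot E\le-\frac1{2b}\big(\|\dot y\|^2+\xi^2\big). \tag{14}
$$

Sublevel sets of $V$ are compact subsets of $\Omega$. Hence the solution is global and stays in $\Omega$, and $E$ decreases strictly to a limit $E_\infty$.

**Convergence.** Let $t$ be large. If $\|w_i\|<m$, then (4) is slack and $w_i=-k_ig_i$. Otherwise $\|g_i\|\le C\|w_i\|$, because $g_i$ is bounded. In both cases we obtain $\|\nabla V\|\le C(\|\dot y\|+\xi)$.

We now use Łojasiewicz's classical finite-length argument. It needs the following inequality [12]: if $f$ is $C^1$ and semialgebraic near $y^*$, then $|f-f(y^*)|^\theta\le C\|\nabla f\|$ near $y^*$ for some $\theta\in[\frac12,1)$.

Our $V$ is $C^1$ and semialgebraic, and equals $E_\infty$ on the compact limit set of the solution. A finite cover of that set gives one $\theta\in[\frac12,1)$ such that, for large $t$,

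$$
(E-E_\infty)^\theta\le|V-E_\infty|^\theta+C\xi^{2\theta}\le C(\|\dot y\|+\xi).
$$

Together with (14), this yields

$$
\|\dot y\|+\xi\le-C\,\frac d{dt}(E-E_\infty)^{1-\theta}.
$$

So $\|\dot y\|$ and $\|\nabla V\|$ are integrable. Hence $y(t)\to y^*\in\Omega$ with $\nabla V(y^*)=0$.

**Objectives 1 and 2.** By (7), $\|w_i\|\le b\|g_i\|\to0$, which gives Objective 2(a). Join two robots when their distance at $y^*$ is less than $\rho$. Summing (9) over a component $S$ cancels the pair terms and leaves $\sum_{i\in S}y_i^*=0$. This proves Objective 1. It also gives (13), so the last paragraph of Appendix B shows that all limiting distances are less than $(N-1)\rho$. Item 1 follows.

**Overlapping.** The backward flow $(t,y(t))\mapsto y(0)$ is locally Lipschitz. The starts for which $y_i$ ever vanishes form the image under this map of a subset of $\{(t,y):y_i=0\}$. That space has dimension $nN-n+1$, which is less than $nN$ when $n\ge2$. The image therefore has Lebesgue measure zero, proving item 2. ∎
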